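# Terrain-Independent Stability of Massless-Foot Hopping Ends Exactly Where Reyielding Begins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lynch et al. give conditions under which a spring-legged monopod has a unique, globally stable gait on ground whose yield threshold is proportional to depth. We determine how far these guarantees extend to layered and cohesive ground, within the same massless-foot, rate-independent model. The answer depends on the force ratio $\phi$, which exceeds one when push-off reyields the ground. If $\phi\le1$, a robot that keeps hopping converges to a unique gait whenever the yield threshold increases continuously, strictly, and without bound from zero. In contrast, every controller with $\phi>1$ is robustly chaotic on some layered terrain, and on an explicit family of strong, weakly hardening cohesive terrains. In both cases there is an invariant interval of energies on which every hop succeeds and no periodic orbit is stable. We also find sharp limits on the stiffness contrast between layers. For $1<\phi\le4$, uniqueness of the gait is guaranteed exactly up to contrast $2\phi$. The criterion that a linearly stable gait of a positive energy map is globally stable fails on two-layer ground of every contrast in $(1,2]$, for a suitable light, stiff-legged robot with $\phi=2$.

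## I. Introduction

A stability guarantee for a legged robot is useful in the field only if it survives errors in the terrain model. On deformable ground, the relation between penetration depth and resistance is rarely known in advance. Resistance grows almost linearly in a prepared bed of dry grains, but natural soil can have a crust, buried layers, or cohesion.

In this work, we ask which guarantees for the hopping template of Lynch, Pusey, Gart, Umbanhowar, and Lynch [1] survive when the linear yield law is replaced by a monotone one. We keep their robot, controller, and massless-foot idealization. We identify exactly which controllers converge on all such terrains, construct chaotic hopping for all the others, and quantify how much layering the original results tolerate.

### A. Background

The monopod of [1] lands on a leg spring of stiffness $\kappa$. At maximum compression, its controller adds energy $E$ to the spring and multiplies the leg force by $\phi$. If $\phi>1$, the foot is driven farther into the ground, an event called *reyielding*. The touchdown kinetic energy $\varepsilon$ evolves under the map

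$$P(\varepsilon)=\varepsilon+E-L(\varepsilon),\tag{1}$$

where $L$ is the work done on the ground.

For linear ground and a massless foot, Proposition 1 of [1] states that $P$ has a unique fixed point. Theorem 1 of [1] states that this point is globally stable if its eigenvalue $\Lambda$ is nonnegative, or if $|\Lambda|<1$ and $\min P>0$. The authors also propose reyielding as a way to trade efficiency for faster convergence. Their own intrusion measurements, however, show two regimes, with the surface stiffer than the bulk by a factor of about $1.41$.

### B. Related Work

*1) Hopping Templates:* Koditschek and Bühler [2] proved essentially global stability for models of Raibert's hopper on rigid ground. Vakakis et al. [3] found period doubling and a strange attractor in that setting. On plastic ground, the closest result to ours is numerical: [1] reports chaos for a finite foot mass, in a narrow parameter window near the lowest-energy gait.

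*2) Hopping on Deformable Terrain:* Aguilar and Goldman [4] explained the stiffer surface regime of granular intrusion by the formation of a jammed cone. Roberts and Koditschek [5] studied how to reduce the energy lost by a hopper that stiffens its leg at push-off. Zhang et al. [6] recently measured the resulting additional penetration, together with added-mass effects. We know of no earlier proof of convergence for the controller of [1] on nonlinear yield profiles, nor of a proof that it can be chaotic.

*3) Piecewise-Smooth Dynamics:* Chaos is known in forced elastoplastic oscillators [7], [8]. Our local constructions use the border-collision picture of Nusse and Yorke [9], and the notion of robust chaos is due to Banerjee et al. [10]. The ergodic theory we use is classical [11]–[14].

### C. Statement of Contributions

We make three contributions, all for the massless-foot model.

1. We prove that sustained hopping converges on every monotone terrain if and only if $\phi\le1$ (Theorem 1). For every $E,\kappa>0$ and $\phi>1$, we construct terrains with robust chaos.
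2. For $1<\phi\le4$, we prove that the largest stiffness contrast guaranteeing at most one gait is $2\phi$ (Theorem 2). Beyond it, two gaits with eigenvalues in $(0,1)$ can coexist.
3. We show that the criterion "$|\Lambda|<1$ and $\min P>0$" cannot be extended to any contrast bound greater than one (Theorem 3). The examples have $\phi=2$ and include the contrast measured in [1].

## II. Modeling

The robot's weight is the unit of force, and depth $x$ is positive downward. Our $\varepsilon,E,\kappa,q$ correspond to $\varepsilon_{\rm TD},\varepsilon_{\rm inj},\kappa_{\rm c},\kappa_{\rm e}$ in [1].

### A. Terrain Model

The ground resists an advancing foot with force $f(x)$ and supports a resting foot with any force in $[0,f(x)]$. Each hop begins on fresh ground. Penetration to depth $x$ dissipates the energy $W(x)=\int_0^x f$.

**Definition 1 (Terrains).** A terrain is *monotone* if $f$ is continuous, strictly increasing, and unbounded, with $f(0)=0$. It is *layered* if, in addition, $f$ consists of finitely many linear pieces. Its *contrast* is then the ratio of the largest slope to the smallest. A terrain is *cohesive* if $f(x)=f_0+kx$ with $f_0>0$ and $k\ge0$.

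The terrain of [1] is $f(x)=x$.

### B. Robot Model and Controller

The robot is a point mass on a linear leg spring with a massless foot. A *controller* is a triple $(E,\phi,\kappa)$ of positive numbers.

Let $F$ be the ground reaction force at maximum compression, so the leg stores the energy $S=F^2/(2\kappa)$. The controller resets the spring to have force $\phi F$ and energy $S+E$. The new stiffness is therefore

$$q=\frac{\phi^2F^2}{2(S+E)}<\phi^2\kappa.\tag{2}$$

*Remark.* On monotone terrain, $F$ equals the yield threshold, so this is exactly the controller of [1]. On cohesive terrain, $F$ can be below the threshold, and we let the controller scale the sensed force $F$. Appendix A obtains this convention as a limit of two-layer terrains. Theorems 1–3 concern only monotone terrains.

## III. Hop-to-Hop Energy Map

We follow the derivation in the Appendix of [1], with a general monotone $f$.

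### A. Compression Phase

The leg and ground carry the same force, so the body descends by $x+F/\kappa$, where $F=f(x)$. Energy balance at maximum compression gives

$$\varepsilon=W(x)-x+\frac{F^2-2F}{2\kappa}.\tag{3}$$

The right side decreases from zero while $F<1$ and then increases strictly to infinity. Thus each $\varepsilon\ge0$ determines a unique compression depth $x$ with $F>1$.

### B. Extension Phase

If $\phi\le1$, the final foot depth is $D=x$. If $\phi>1$, the foot advances before the body has time to move. The net work done on the foot up to depth $z$ is

$$K(x,z)=\phi F(z-x)-\tfrac12q(z-x)^2-W(z)+W(x).\tag{4}$$

This function is strictly concave in $z$ and has exactly one zero $D>x$, where the foot stops.

Write $d=D-x$, and let $F_+=\phi F-qd$ be the remaining leg force. Then $L=W(D)$, and (2)–(4) give

$$P(\varepsilon)=\varepsilon+E-W(D)=\frac{F_+^2}{2q}-x-\frac F\kappa.\tag{5}$$

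For $f(x)=x$ and $\phi>1$, we obtain $D/x=1+2(\phi-1)/(1+q)$, which is the depth ratio in [1].

**Definition 2 (Successful Hop).** A hop *succeeds* if $F_+\ge2$ and $P(\varepsilon)\ge0$. A *gait* is a fixed point $\varepsilon^*$ whose hop succeeds. Its eigenvalue is $\Lambda=P'(\varepsilon^*)$.

*Remark.* With the foot at rest, the leg force oscillates about the weight. A compressed leg therefore unloads, allowing liftoff, only if $F_+\ge2$. The condition $P\ge0$ says that the foot clears its crater. We verify both conditions in every example.

**Lemma 1.** *On layered terrain with $\phi>1$, put $\theta=E/(S+E)$ and $u=qd/(\phi F)$. Then*

$$N:=K_x(x,D)=\phi f'(x)\,d\,(1-\theta u)+F-F_+,\tag{6}$$

$$P'(\varepsilon)=1-\frac{f(D)\,N}{(f(D)-F_+)(F-1)(1+f'(x)/\kappa)}.\tag{7}$$

*The denominator is positive. At an interface, the formulas hold for one-sided derivatives.*

*Proof.* Equation (2) gives $dq/dF=2q\theta/F$, and differentiating (4) gives (6). Strict concavity gives $K_z(x,D)=F_+-f(D)<0$, so $dD/dx=N/(f(D)-F_+)$. Finally, (3) gives $d\varepsilon/dx=(F-1)(1+f'/\kappa)$. ∎

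## IV. Hop-to-Hop Energy Dynamics

We first establish the dichotomy at $\phi=1$. We then restrict the contrast and examine fixed points and basins of attraction.

### A. Convergence without Reyielding

**Proposition 1.** *If $\phi\le1$, then on every monotone terrain there is at most one gait, and every infinite sequence of successful hops converges to a gait.*

*Proof.* The energies with $F_+=\phi F\ge2$ form a closed half-line $Z$, on which $F\ge2$. Put $A=(F^2-2F)/(2\kappa)$. Between two energies in $Z$, taken in increasing order, we have $\Delta x>0$, $\Delta A>0$, and $\Delta W\ge2\Delta x$. Hence

$$|\Delta P|=|\Delta A-\Delta x|<\Delta A+\Delta x\le\Delta\varepsilon.$$

In particular, $Z$ contains at most one fixed point.

An infinite successful sequence is bounded, because $P(\varepsilon)\le\varepsilon+E$ always and $P(\varepsilon)<\varepsilon$ for large $\varepsilon$. Its closure is a compact, forward-invariant subset of $Z$. By Edelstein's theorem [15], every orbit of a strictly distance-decreasing map of a compact metric space converges to a fixed point. ∎

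*Remark.* Proposition 1 does not assert that a gait exists, since sufficiently soft ground defeats any fixed injection. When a gait exists, every interval in $Z$ centered on it lies in its basin.

### B. Chaos with Reyielding

**Definition 3 (Chaotic Hopping).** The map $P$ is *chaotic* on a compact interval $J$ if every hop from $J$ succeeds, $P(J)\subset J$, and the following hold.

- There are $C>0$ and $\lambda>1$ such that all one-sided derivatives satisfy $|(P^n)'|\ge C\lambda^n$ on $J$.
- There is one probability density that gives the limiting distribution of touchdown energies for almost every initial energy in $J$.

The first condition excludes stable orbits of every period in $J$.

**Lemma 2.** *Let $P:J\to J$ be continuous, with every hop successful, and $C^2$ on each of two closed intervals that cover $J$. Suppose that, for some $\beta\ge0$,*

$$|P'(\varepsilon)|\,e^{\beta(P(\varepsilon)-\varepsilon)}>1$$

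*on both intervals. Then $P$ is chaotic on $J$ and has positive topological entropy.*

*Proof.* In the coordinate $\int e^{\beta\varepsilon}d\varepsilon$, the map becomes a piecewise $C^2$ map $T$ with $\inf|T'|>1$. This gives the derivative bound.

For such maps, the Cesàro averages of the images of any density converge in $L^1$ to an invariant density [11]. With one break point, that density is unique [12], and hence ergodic. By Birkhoff's theorem, the set $B$ of points whose orbits do not have this limiting distribution is null for the invariant density. Since $T^{-1}B=B$, all images of Lebesgue measure assign $B$ the same mass, which must then be zero.

Finally, the entropy of a continuous piecewise monotone map is at least the exponential growth rate of the variation of its iterates [13]. This rate is positive here. ∎

The mechanism is simplest when the yield threshold is a constant $f_0$. The foot then overshoots until $F_+=2f_0-\phi F$, so reyielding reflects the leg force about the threshold. A reflection removes energy without bringing nearby forces closer together. The next result shows that the complete hop pushes them apart.

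**Proposition 2.** *Let $\phi>1$ and $f(x)=f_0+kx$. Define*

$$F_0=\frac{f_0}{\phi},\qquad \varepsilon_0=\frac{F_0^2-2F_0}{2\kappa},\qquad m=\min\{\phi,6/5\}.$$

*Suppose that*

$$F_0\ge4,\qquad E\le(m^2-1)\varepsilon_0,\qquad 0\le k\le\frac{\kappa}{2F_0}.\tag{8}$$

*Then $P$ is chaotic on $I=[0,\varepsilon_0+E]$. Moreover, $P(\varepsilon)=\varepsilon+E$ on $[0,\varepsilon_0]$, and $P'<-1$ on $[\varepsilon_0,\varepsilon_0+E]$.*

For any controller with $\phi>1$, condition (8) holds once $f_0$ is large and $k$ is correspondingly small.

*Proof.* If the ground does not yield during compression, then $\varepsilon=(F^2-2F)/(2\kappa)$. On $I$ we have $\varepsilon\le m^2\varepsilon_0$, which gives $F<mF_0\le f_0$. So the ground indeed does not yield, and $x=0$.

For $\varepsilon\le\varepsilon_0$, we also have $\phi F\le f_0$. Thus $L=0$ and $F_+=\phi F>2$.

Now let $\varepsilon\in[\varepsilon_0,\varepsilon_0+E]$. Put $\hat E=2\kappa E$, $\delta=F-F_0$, and $t=\delta/F_0\in[0,1/5]$. Then

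$$\delta(2F_0+\delta-2)\le\hat E\le(m^2-1)F_0^2,\qquad q=\frac{\phi^2\kappa}{1+\hat E/F^2}\ge\kappa.\tag{9}$$

Equation (4) gives $d=2\phi\delta/(k+q)$.

*Expansion.* For $k=0$, the penetration is $d_0=2\phi\delta/q$, and the loss satisfies

$$L_0=\frac{2F_0\delta}{\kappa}\Big(1+\frac{\hat E}{F^2}\Big),\qquad
\frac{dL_0}{d\varepsilon}=\frac{2}{F-1}\Big(F_0+\frac{\hat E(1-t)}{F_0(1+t)^3}\Big).$$

On $[0,1/5]$ we have $(2+t)(1-t)\ge1.76>(1+t)^3$. The lower bound on $\hat E$ in (9) therefore gives

$$\frac{\hat E(1-t)}{F_0(1+t)^3}\ge\big(\delta(2+t)-2t\big)\frac{1-t}{(1+t)^3}\ge\delta-\frac25.$$

Since $F-1<6F_0/5$, it follows that

$$\frac{dL_0}{d\varepsilon}\ge\frac{2(F-2/5)}{F-1}>2\Big(1+\frac1{2F_0}\Big).$$

For general $k$, we have $d=d_0\cdot q/(k+q)$, and both factors are nondecreasing in $\varepsilon$. Using $f(d)\ge f_0$ and $k/q\le1/(2F_0)$, we obtain

$$\frac{dL}{d\varepsilon}\ge\frac{q}{k+q}\,\frac{dL_0}{d\varepsilon}>2.$$

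Thus $P'<-1$.

*Success and invariance.* Since $d\le d_0$, we have $F_+\ge\phi(F_0-\delta)>2$. The expression $L=\phi Fd-qd^2/2$ increases in $d$ on $[0,d_0]$, so $L\le L_0$. By (9), $\hat E\ge\frac32F_0\delta$, and hence

$$L_0\le\tfrac83m^2E<4E.$$

Therefore $P(\varepsilon_0+E)>\varepsilon_0-2E>0$, because $E\le0.44\,\varepsilon_0$. The maximum of $P$ on $I$ is $P(\varepsilon_0)=\varepsilon_0+E$. Thus every hop succeeds and $P(I)\subset I$.

Lemma 2 applies for small $\beta>0$, since its left side equals $e^{\beta E}$ on the first branch. ∎

*Remark.* An orbit that does not land exactly on the repelling gait returns to $[0,\varepsilon_0]$ infinitely often and gains $E$ each time. The fluctuations are therefore at least as large as the injected energy. For the controller values in the validation experiments of [1] ($\phi=1.5$, $\kappa=0.27$, $E\le27.1$), condition (8) holds with $f_0=10.5$ and $k\le0.019$.

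We next transfer this behavior to terrains of finite contrast.

**Proposition 3.** *Assume $\phi>1$ and (8), with $k>0$, and consider the two-layer terrain $f_b(x)=\min\{bx,f_0+kx\}$. For all sufficiently large $b$, there is an invariant interval $I'\supset I$ on which every hop succeeds and compression ends in the top layer. On $I'$, the map has positive topological entropy and exactly one gait, with $\Lambda<-1$. Only countably many initial energies in $I'$ give convergent sequences.*

The proof is in Appendix A.

**Proposition 4.** *For every controller with $\phi>1$, there is a layered terrain on which $P$ is chaotic on some interval. This property persists under small changes in the controller, the interface depths, and the layer stiffnesses.*

*Proof.* Start with a terrain from Proposition 3. Let its gait have energy $\varepsilon^*$, compression depth $x^*$, and eigenvalue $-\ell<-1$. We may arrange that $F_+>F$ at this gait. Indeed, in Proposition 2 we have $F_+\ge\phi(F_0-\delta)$, and (9) gives $\delta\to0$ as $f_0\to\infty$. The strict inequality persists for large $b$ by Appendix A.

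In (6) and (7), replace $f'(x^*)$ by a number $a\in(0,b]$ and hold the other quantities fixed. The resulting slope is $-\ell$ at $a=b$. It exceeds one for small $a$, because $N\to F-F_+<0$. We can therefore choose $a$ so that the slope $s$ satisfies

$$s>1,\qquad (s-1)(\ell-1)<1.$$

Now alter $f$ only on $(0,x^*)$, keeping it layered. Give it slope $a$ on $[x^*-r,x^*]$, and make $W(x^*)$ smaller than before by $\nu$. For fixed small $r$, this is possible for all small $\nu\ge0$. The reason is that the original value is $x^*f(x^*)/2$, while the integral over $[0,x^*-r]$ can take any value in $(0,(x^*-r)f(x^*-r))$.

The depth $x^*$ now corresponds to the energy $c=\varepsilon^*-\nu$. For $x$ near $x^*$, the final depth does not depend on $\nu$, and both $\varepsilon$ and $W(D)$ shift by $-\nu$. Hence

$$P(c+y)=c+\nu+G(y),$$

where $G$ is independent of $\nu$ and analytic on each side of zero, with

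$$G(0)=0,\qquad G'(0^-)=s,\qquad G'(0^+)=-\ell.$$

Choose $B>1$ and $C>\ell B-1$ with $(s-1)C<1$, and let $J=[c-C\nu,c+B\nu]$. For small $\nu$, the maximum of $P$ on $J$ is $c+\nu$. The endpoints map to

$$c+(1-sC)\nu+O(\nu^2)\quad\text{and}\quad c+(1-\ell B)\nu+O(\nu^2),$$

and both values exceed $c-C\nu$.

Thus $P$ maps $J$ into its interior, every hop succeeds, and $|P'|>1$ on both branches. Lemma 2 applies with $\beta=0$. All these conditions are strict inequalities that depend continuously on the parameters, which proves persistence. ∎

**Theorem 1.** *For a controller $(E,\phi,\kappa)$, the following are equivalent.*

1. *$\phi\le1$.*
2. *On every monotone terrain, every infinite sequence of successful hops converges to a gait.*
3. *There is no layered terrain on which $P$ is chaotic on an interval.*

*Proof.* Proposition 1 gives $1\Rightarrow2$. Almost every orbit in a chaotic interval is successful and nonconvergent, so $2\Rightarrow3$. Proposition 4 gives $3\Rightarrow1$. ∎

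### C. Fixed Points

A reyielding controller does retain uniqueness of its gait under moderate layering.

**Theorem 2.**

*(a) If $1<\phi\le4$, then on every layered terrain of contrast at most $2\phi$, every controller with force ratio $\phi$ has at most one gait.*

*(b) For every $\phi>1$ and $\rho>2\phi$, there are a two-layer terrain of contrast $\rho$ and a controller with force ratio $\phi$ that has two gaits with eigenvalues in $(0,1)$.*

The proof is in Appendix B.

*Remark.* In (b), a soft layer lies over a stiff one. A harder landing leaves the foot less distance to accelerate before it meets the stiff layer, so it can produce a shallower crater. The example also shows that the criterion $\Lambda\ge0$ of [1] does not guarantee global stability beyond contrast $2\phi$.

### D. Basins of Attraction

The other global stability criterion of [1] fails at contrasts arbitrarily close to one.

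**Theorem 3.** *Let $b\in(1,2]$ and $r\in(0,1)$. There are a two-layer terrain, with surface stiffness $b$ and bulk stiffness $1$, and a controller with $\phi=2$, such that:*

1. *every hop from $[0,\infty)$ succeeds and $\min P>0$;*
2. *there is exactly one gait $\varepsilon^*$, and $-1<\Lambda<0$;*
3. *no initial energy $\varepsilon\in[0,2\varepsilon^*]$ with $|\varepsilon-\varepsilon^*|>r\varepsilon^*$ converges to the gait.*

The proof, in Appendix C, uses a stiff leg and a robot whose weight is small compared with the yield force at the interface.

## V. Discussion

### A. Tradeoffs between Efficiency and Agility

Theorem 1 raises the question of what is lost by giving up reyielding. The efficiency in [1] is $\eta=\varepsilon^*/(E+\varepsilon^*)$, and the stability margin of a stable gait is $\alpha=1-\Lambda^2$. On linear ground, neither needs to be sacrificed if the leg stiffness can be chosen freely.

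**Proposition 5.** *On $f(x)=x$, every gait with $\varepsilon^*>0$ satisfies*

$$\Lambda\ge1-H(E),\qquad H(E)=\frac{E}{\varepsilon^*}\cdot\frac{\sqrt{2E}-2}{\sqrt{2E}-1},$$

*with equality exactly when $\phi\le1$. If $\phi>1$ and $|\Lambda|<1$, some controller with $\phi=1$ has the same gait energy, strictly greater efficiency, and at least the same stability margin.*

*Proof.* By (3), $\varepsilon=\frac12(1+1/\kappa)(x^2-2x)$, so

$$\frac{d\ln\varepsilon}{d\ln x}=\frac{2(x-1)}{x-2}.$$

The ratio $D/x$ is nonincreasing in $x$, so $d\ln L/d\ln x\le2$. At a gait, $L=E$ and $2<x\le D=\sqrt{2E}$. Hence

$$1-\Lambda\le\frac{E}{\varepsilon^*}\cdot\frac{x-2}{x-1}\le H(E),$$

with equality throughout exactly when $D=x$.

Now take $\phi=1$ and fix $\varepsilon^*$. The quantity $1-\Lambda=\frac{\kappa}{1+\kappa}\cdot\frac{x}{x-1}$ tends to zero as $\kappa\to0$ and exceeds one for large $\kappa$. Given a stable reyielding gait with eigenvalue $\Lambda$, we can therefore realize the eigenvalue $\max\{\Lambda,0\}$ with $\phi=1$. The required injection $E'$ satisfies $H(E')\le1-\Lambda<H(E)$. Since $H$ is increasing for $E>2$, we have $E'<E$. ∎

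### B. Robustness

The reflection mechanism also affects controllers that multiply the leg stiffness by $\phi$ at a fixed rest length, as in [5]. Take a constant yield threshold, neglect gravity during stance, and let $1<\phi<4$. The leg releases the energy $F_+^2/(2\phi\kappa)$, so on $[0,\sqrt\phi F_0]$ successive peak compression forces obey

$$F\mapsto\sqrt\phi\,\min\{F,\,2F_0-F\}.$$

This is exactly the tent map with slope $\sqrt\phi$.

### C. Implications and Limitations

Within the model, the rule $\phi\le1$ gives a convergence guarantee that needs no estimate of the yield profile. With reyielding, Theorem 3 shows that a stable eigenvalue and the absence of failed hops do not certify a large basin.

We have not treated positive foot mass, drag, added mass, or actuator limits. Drag would reduce the overshoot on which the chaotic examples rely. The controller in Proposition 5 may need a much stiffer leg than the one it replaces. We have also not determined the least contrast that permits chaos, or the exact uniqueness threshold for $\phi>4$.

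## VI. Conclusion

For the massless-foot template, sustained hopping converges on all monotone terrains exactly when push-off does not reyield the ground. Every reyielding controller is robustly chaotic on some layered terrain. Uniqueness of the gait extends to contrast $2\phi$ for $1<\phi\le4$, while the positivity criterion for global stability can fail under arbitrarily weak layering. A natural next step is to determine how much rate-dependent dissipation restores convergence.

## Appendix

### A. Proof of Proposition 3

Let $P$ be the cohesive map and $P_b$ the two-layer map. Extend $I$ slightly to the right, to an interval $I'$ on which $F<f_0$, $F_+>2$, and $P>0$ still hold, with $P'<-1$ to the right of $\varepsilon_0$. Then $P$ maps $I'$ into its interior and has exactly one fixed point there. This point lies to the right of $\varepsilon_0$.

The interface has depth $h=f_0/(b-k)$. For large $b$, compression ends above it, with

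$$x=F/b,\qquad \varepsilon=\tfrac12(F^2-2F)(1/\kappa+1/b).$$

Thus $F$ and $q$ converge in $C^1(I')$ to their cohesive counterparts. The foot passes the interface exactly when

$$K_h:=K(x,h)=(h-x)\big[\phi F-\tfrac12(F+bh)-\tfrac12q(h-x)\big]>0.$$

The bracket converges in $C^1$ to $\frac12((2\phi-1)F-f_0)$, which has positive derivative and is positive at $\varepsilon_0$. Hence $I'$ splits into two intervals.

On the first, possibly empty, interval, we have $\varepsilon<\varepsilon_0$ and

$$D=F/b+2(\phi-1)F/(b+q)\le h.$$

The loss $bD^2/2$ is $O(1/b)$ in $C^1$, so $P_b$ is strictly increasing there.

On the second interval, put $R=\phi F-q(h-x)-bh$. Solving (4) gives

$$D=h+\frac{R+\sqrt{R^2+2(k+q)K_h}}{k+q}.$$

Here $K_h\to0$ and $R\to\phi F-f_0$ in $C^1$.

It follows that $D$, $F_+$, and $P_b$ converge uniformly on $I'$ to their cohesive counterparts, and in $C^1$ near the fixed point of $P$. This proves invariance, success, and the existence of exactly one gait in $I'$, with $\Lambda<-1$. Topological entropy is lower semicontinuous under uniform convergence of continuous interval maps [14], so it is positive for large $b$.

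In the interior of the second interval, $P_b$ is analytic and nonconstant. Every point therefore has at most countably many preimages in $I'$. A convergent orbit must land exactly on the repelling gait, so there are only countably many such orbits. ∎

### B. Proof of Theorem 2

*1) The sign of $N$.* Let the slopes of $f$ lie in $[a,2\phi a]$. Suppose that $0<x<D$, $K(x,D)=0$, $W(D)=E$, and $0<u<1$. We show that both one-sided values of $N$ are positive.

Put $Y=\phi-1-\phi u/2$. The equation $K=0$ says that the mean of $f-F$ over $[x,D]$ is $YF$. The slope bounds give $0<YF\le\phi ad$. Since $F-F_+=F(\phi u/2-Y)$, equation (6) yields

$$N\ge Fu\,(\phi/2-\theta Y).$$

If $u\ge1-2/\phi$, then $Y\le\phi/2$, and $N>0$ because $\theta<1$.

Otherwise $u<1/2$, since $\phi\le4$. We have

$$E=W(x)+(S+E)u(2-u),\qquad W(x)\le\frac{F^2}{2a},\qquad S+E=\frac{\phi Fd}{2u}.$$

Together with $YF\le\phi ad$, these give $\theta\le u(2-u)+u/Y$. Therefore

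$$\frac\phi2-\theta Y\ge(1-u)\Big[\frac\phi2(1-3u+u^2)+u\Big].$$

The bracket is affine in $\phi$. It equals $u>0$ at $\phi=0$ and $(1-2u)(2-u)>0$ at $\phi=4$. Hence $N>0$.

*2) Uniqueness.* All gaits have the same final depth $D^*=W^{-1}(E)$. For $0<x<D^*$, define

$$\sigma=\sqrt{\frac{S+W(x)}{S+E}},\qquad u=\frac{q(D^*-x)}{\phi F},\qquad \Gamma=\sigma+u-1.$$

Then $0<\sigma<1$ and

$$K(x,D^*)=(S+E)\big[\sigma^2-(1-u)^2\big].$$

Every gait has $F_+>0$, hence $u<1$, and so gives a zero of $\Gamma$. At any zero of $\Gamma$, step 1 applies and $N=2\sigma(S+E)\Gamma'$. Thus the continuous function $\Gamma$ crosses zero upward at each of its zeros, so it has at most one. This proves (a).

*3) Sharpness.* Let $f$ have slope $1$ down to depth $h=4\phi$ and slope $\rho$ below. First set $q=0$ in (4). For $x\le h$,

$$K(x,z)=-(\phi-\tfrac12)x^2+\phi zx-W(z).$$

At $z=D_h:=h(1+2(\phi-1)/\rho)$, the roots are $h$ and

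$$x_1=\frac{2\phi D_h}{2\phi-1}-h.$$

We have $x_1>h/(2\phi-1)>2$, and $x_1<h$ because $\rho>2\phi$. Thus $K_x>0$ at $x_1$ and $K_x<0$ at $h^-$. At $h^+$, equation (6) gives $K_x=(2\phi-1)(\phi-1)h>0$.

Since $K_z<0$ at both roots, choosing $D^*$ slightly larger than $D_h$ produces two zeros of $K(\cdot,D^*)$ with $K_x>0$. One is near $x_1$, and the other is slightly greater than $h$. Set $E=W(D^*)$.

As $\kappa\to0$, both $q$ and $dq/dF$ tend to zero, so these zeros persist with $N>0$. They are gaits, because $x>2$ gives $\varepsilon>0$, and $F_+\to\phi F>2$. By (7), $1-\Lambda$ is positive and $O(\kappa)$ at both. This proves (b). ∎

### C. Proof of Theorem 3

Divide forces and lengths by the yield force at the interface, and energies by its square. Stiffnesses are unchanged. The interface is now at $h=1/b$, with $f(h)=1$, and the weight is a number $w>0$ that we may choose. Equations (3) and (5) become

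$$\varepsilon=W(x)-wx+\frac{F^2-2wF}{2\kappa},\qquad P=\frac{F_+^2}{2q}-w\Big(x+\frac F\kappa\Big).$$

In (7), $F-1$ becomes $F-w$, and liftoff requires $F_+\ge2w$. Equation (4) is unchanged.

Set $\phi=2$. The map $P=\varepsilon+E-W(D)$ extends continuously to $w=0$ and $1/\kappa=0$, uniformly on bounded energy intervals. Continuity at $F=0$ follows from $0\le d\le2F$.

*1) A fixed point on the interface.* At $x=h$, equation (4) gives

$$d=\frac2{1+q},\qquad F_+=d,\qquad f(D)=1+d.$$

Since $q=4/(2E+1/\kappa)$, the condition $W(D)=E$ is equivalent to

$$\frac{d^3}{2-d}=\frac1b+\frac1\kappa.$$

For large $\kappa$, including $\kappa=\infty$, this has a solution $d\in(0.8,1)$. Let $E_\kappa=1/(2b)+d+d^2/2$ be the corresponding injection.

Let $P_\infty$ be the map with $w=0$, $\kappa=\infty$, and $E=E_\infty$. It fixes $\varepsilon_\infty=1/(2b)<E_\infty$. By (7), its one-sided slopes there are $1-(1+d)(f'd^2+1-d)$. Explicitly,

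$$\Lambda_+=-d^3,\qquad \Lambda_-=d^2-\frac{(2-d)(1+d)}d.$$

Thus $-1<\Lambda_+<0$, whereas

$$\Lambda_+\Lambda_-=1+(1-d^2)(d^3+d^2-1)>1.\tag{10}$$

*2) Two trapping intervals.* In this limit, $P_\infty=E_\infty(1-u)^2$ and $d=uE_\infty/F$. The equation $K=0$ becomes

$$1-u=\frac1F\int_0^1\big[f(x+suE_\infty/F)-f(x)\big]\,ds.$$

The right side is positive and increasing in $u$. Because $f$ is concave and increasing, it is strictly decreasing in $x$. Hence $u<1$ and $u$ increases strictly with $x$. The map $P_\infty$ is therefore strictly decreasing, with values in $(0,E_\infty]$.

By (10), $P_\infty^2(p_+)>p_+$ for $p_+$ slightly above $\varepsilon_\infty$. Choose $p_-<\varepsilon_\infty$ slightly above $P_\infty(p_+)$, so that $P_\infty(p_-)>p_+$. We may take both points within $r\varepsilon_\infty/2$ of $\varepsilon_\infty$.

The map $P_\infty$ sends each of the intervals

$$J_-=[0,p_-],\qquad J_+=[p_+,3E_\infty]$$

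into the interior of the other. This remains true for $(w,1/\kappa,E)$ near $(0,0,E_\infty)$.

*3) A stable gait between them.* At $x=h$, differentiation gives

$$\frac{\partial}{\partial E}\big(E-W(D)\big)=1-(1+d)(1-d/2)^2=\frac{d^2(3-d)}4>0.$$

The right derivative of $E-W(D)$ with respect to $x$ is negative. Fix a large finite $\kappa$, and then fix $E$ slightly above $E_\kappa$. By the implicit function theorem, there is a fixed point whose compression depth is slightly greater than $h$.

For small $w$, its energy $\varepsilon^*$ is close to $\varepsilon_\infty$ and its eigenvalue is close to $\Lambda_+\in(-1,0)$. It lies strictly between $J_-$ and $J_+$. Every initial energy in claim 3 lies in $J_-\cup J_+$ and therefore cannot converge to it.

*4) Success at all energies.* Since $f'\ge1$, the equation $K=0$ gives $F_+\ge d$. Combining this with $F_+=2F-qd$ gives $F_+\ge2F/(1+q)$. Using $q<4\kappa$ and $x\le F$, we obtain

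$$P\ge\frac{S+E}{(1+4\kappa)^2}-wF\Big(1+\frac1\kappa\Big).$$

Because $S+E\ge F\sqrt{2E/\kappa}$, taking $w$ small gives $P\ge(S+E)/(2(1+4\kappa)^2)$ at every energy. Hence $\min P>0$.

For $w\le1/2$, we have $F\ge2w$ at every energy. If $q\le1$, then $F_+\ge F\ge2w$. If $q>1$, then $2F>\sqrt{2E}$, so $F_+\ge\sqrt{2E}/(1+4\kappa)\ge2w$ for small $w$. Thus every hop succeeds. The gait is unique by Theorem 2(a). ∎
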